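# A short proof of the a-posteriori error bounds for control-constrained, linear-quadratic optimal control problems

Claude

*Autonomous unpublished manuscript*

Schneider and Wachsmuth introduced an abstract error estimator for control-constrained, linear-quadratic problems with regularization parameter $\alpha>0$. We give a short proof of their reliability theorem, in which all residuals are tested with a single vector. The proof lowers their constant $6+6L+4L^2$ to $6+5L+L^2$, where $L=\|\mathcal S\|^2/\alpha$ and $\mathcal S$ is the control-to-observation operator. Their efficiency theorem is recovered under their assumption that the auxiliary pair in the estimator is chosen almost optimally. Both results hold for every nonempty, closed, convex set of controls in a real Hilbert space. A scalar example shows that the leading terms of our two constants, as $L\to\infty$, cannot be improved.

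## 1 Introduction

This note concerns the relation between error and residual in optimal control. A typical problem is

$$
\begin{aligned}
\text{Minimize}\quad & \tfrac12\|y-y_d\|_{L^2(\partial\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\
\text{such that}\quad & -\Delta y+y=u \ \text{ in }\Omega,\qquad \partial_n y=0\ \text{ on }\partial\Omega,\\
\text{and}\quad & u_a\le u\le u_b .
\end{aligned}\tag{1.1}
$$

Schneider and Wachsmuth [2015] measure the error of an approximate solution in the norms of the objective. For (1.1), these are $L^2(\partial\Omega)$ for the state and $L^2(\Omega)$ for the control and the adjoint state. Their main result, Theorem 2.4, is the abstract reliability bound

$$
\operatorname{err}^2\le(6+6L+4L^2)\operatorname{est}^2 .\tag{1.2}
$$

It is complemented by their Theorem 2.6, the efficiency bound

$$
\operatorname{est}^2\le(3+\varepsilon+2L)\operatorname{err}^2 ,\tag{1.3}
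$$

which requires an auxiliary pair in the estimator to be optimal up to a factor $1+\varepsilon$. All quantities are defined in Section 2.

Our aim is a simpler proof of (1.2). The original proof starts by adding two variational inequalities, and we keep this standard step. It continues with the cosine theorem, Young's inequality and four separate splittings of squared norms, whose results are then combined with suitable weights. We replace this chain by two observations:

- The estimator is the norm of a residual vector. One inner product with this vector controls the errors in the observation and in the auxiliary control.
- The full error is an explicit linear function of these two errors and of the residual vector.

The first observation is used through the Cauchy–Schwarz inequality and the second through the triangle inequality. No residual is estimated separately, and the resulting constant is no larger than that in (1.2) for any $L$.

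The underlying ideas have precedents. The cancellation of the coupling terms in our inner product is the familiar "monotone plus skew" structure of primal-dual systems, see Briceño-Arias and Combettes [2011]. It is also implicit in the cosine step of the original proof. The closest later work known to us is Gaspoz et al. [2019, 2025]. These authors rescale the optimality system and obtain the same cancellation by testing with the error, see (2.18a) in the 2025 paper. Like Kohls et al. [2014], they include the energy norms of the state and the adjoint state in the error. Their stability proof uses a test function containing the inverse differential operators and a parameter that is fixed by means of Young's inequality. Führer and Karkulik [2022] use the cancellation to prove coercivity of a least-squares formulation with sufficiently large weights. These works treat other error measures, and we know of no earlier proof of (1.2) besides the original one.

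Section 2 contains the setting and the proofs of (1.2) and (1.3), see Theorem 2.1 and Theorem 2.3. Section 3 gives lower bounds for the constants and is not needed for these proofs. Section 4 closes with some remarks.

## 2 The abstract problem and its error bounds

We first fix the notation and remove $\alpha$ by scaling. The two bounds are derived in Section 2.2.

### 2.1 Preliminaries: optimality system, estimator and scaling

Let $U$ and $Z$ be real Hilbert spaces, $\mathcal S\in\mathcal L(U,Z)$, $z_d\in Z$ and $\alpha>0$. Let $U_{\mathrm{ad}}\subset U$ be nonempty, closed and convex. We study the problem

$$
\text{Minimize}\quad \tfrac12\|\mathcal Su-z_d\|_Z^2+\tfrac\alpha2\|u\|_U^2\qquad\text{such that}\quad u\in U_{\mathrm{ad}},\tag{2.1}
$$

and we set $L:=\|\mathcal S\|^2/\alpha$. Schneider and Wachsmuth treat the case in which $U=L^2(\Omega_u)$, the set $U_{\mathrm{ad}}$ is given by pointwise bounds, and $\mathcal S=CA^{-1}B$. There, $A$ is the differential operator, $B$ the control operator and $C$ the observation operator.

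The objective is continuous and strongly convex, so it has a unique minimizer $\bar u$ in $U_{\mathrm{ad}}$. Its gradient at $u$ is $\alpha u-\mathcal S^\star(z_d-\mathcal Su)$. The first-order condition therefore reads

$$
\bar z=\mathcal S\bar u,\qquad \bar\rho=\mathcal S^\star(z_d-\bar z),\tag{2.2a}
$$

$$
(\alpha\bar u-\bar\rho,\,u-\bar u)_U\ge0\qquad\text{for all }u\in U_{\mathrm{ad}}.\tag{2.2b}
$$

(Equation (2.5b) of the preprint by Schneider and Wachsmuth prints $\bar\rho$ with the opposite sign. The sign in (2.2a) is the one that agrees with their adjoint equation (2.3b) and with their estimator.)

Let $(z_h,u_h,\rho_h)\in Z\times U\times U$ be any approximation of $(\bar z,\bar u,\bar\rho)$. Let $(\tilde u_h,\tilde\rho_h)\in U_{\mathrm{ad}}\times U$ be any auxiliary pair with

$$
(\alpha\tilde u_h-\tilde\rho_h,\,u-\tilde u_h)_U\ge0\qquad\text{for all }u\in U_{\mathrm{ad}}.\tag{2.3}
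$$

We denote the four residuals by

$$
r_1:=z_h-\mathcal Su_h,\qquad r_2:=u_h-\tilde u_h,\qquad r_3:=\rho_h-\mathcal S^\star(z_d-z_h),\qquad r_4:=\tilde\rho_h-\rho_h .
$$

The error and the estimator of Schneider and Wachsmuth are

$$
\begin{aligned}
\operatorname{err}^2&:=\|z_h-\bar z\|_Z^2+\alpha\|u_h-\bar u\|_U^2+\tfrac1\alpha\|\rho_h-\bar\rho\|_U^2,\\
\operatorname{est}^2&:=\|r_1\|_Z^2+\alpha\|r_2\|_U^2+\tfrac1\alpha\|r_3\|_U^2+\tfrac1\alpha\|r_4\|_U^2 .
\end{aligned}\tag{2.4}
$$

It suffices to treat $\alpha=1$. To see this, equip $U$ with the inner product $\alpha(\cdot,\cdot)_U$ and divide every $\rho$-variable by $\alpha$. The adjoint of $\mathcal S$ becomes $\mathcal S^\star/\alpha$, and its norm becomes $\sqrt L$. Hence (2.2)–(2.4), as well as (2.9) below, turn into their versions with $\alpha=1$. The values of $\operatorname{err}$, $\operatorname{est}$ and $L$ do not change.

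### 2.2 Reliability and efficiency

In the computations we take $\alpha=1$, so that $\|\mathcal S\|^2=\|\mathcal S^\star\|^2=L$. Products of Hilbert spaces carry the usual inner product. In particular, $\operatorname{est}=\|r\|$ for $r:=(r_1,r_2,r_3,r_4)$. We put

$$
e:=z_h-\bar z,\qquad v:=\tilde u_h-\bar u,\qquad m:=\|(e,v)\| .
$$

Adding (2.2b) with $u=\tilde u_h$ to (2.3) with $u=\bar u$ gives $\|v\|^2\le(\tilde\rho_h-\bar\rho,\,v)$. By (2.2a), the residuals satisfy

$$
r_1+\mathcal Sr_2=e-\mathcal Sv,\qquad r_3+r_4=\tilde\rho_h-\bar\rho+\mathcal S^\star e .\tag{2.5}
$$

We test the first equation with $e$, test the second with $v$, and add. The terms $(\mathcal Sv,e)$ and $(\mathcal S^\star e,v)$ cancel, which leaves

$$
m^2\le\|e\|^2+(\tilde\rho_h-\bar\rho,\,v)=\big(r,\,(e,\mathcal S^\star e,v,v)\big)\le\operatorname{est}\cdot\sqrt{2+L}\;m .\tag{2.6}
$$

Thus $m^2\le(2+L)\operatorname{est}^2$. Again by (2.2a), the full error is

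$$
(z_h-\bar z,\ u_h-\bar u,\ \rho_h-\bar\rho)=(e,\,v,\,-\mathcal S^\star e)+(0,\,r_2,\,r_3).\tag{2.7}
$$

The triangle inequality and the Cauchy–Schwarz inequality in $\mathbb R^2$ now yield

$$
\operatorname{err}^2\le\big(\sqrt{1+L}\;m+\operatorname{est}\big)^2\le(2+L)\,(m^2+\operatorname{est}^2)\le(2+L)(3+L)\operatorname{est}^2 .\tag{2.8}
$$

This completes the proof of reliability, which we state for general $\alpha>0$.

**Theorem 2.1.** For every $(z_h,u_h,\rho_h)\in Z\times U\times U$ and every $(\tilde u_h,\tilde\rho_h)\in U_{\mathrm{ad}}\times U$ satisfying (2.3), we have

$$
\operatorname{err}^2\le(6+5L+L^2)\operatorname{est}^2 .
$$

In particular, (1.2) holds.

A converse bound requires the auxiliary pair to be close to $(u_h,\rho_h)$. We use the condition of [Schneider and Wachsmuth, 2015, Assumption 2.5].

**Assumption 2.2.** For a given $\varepsilon\ge0$, the pair $(\tilde u_h,\tilde\rho_h)\in U_{\mathrm{ad}}\times U$ solves (2.3), and

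$$
\alpha\|r_2\|_U^2+\tfrac1\alpha\|r_4\|_U^2\le(1+\varepsilon)\Big(\alpha\|\hat u-u_h\|_U^2+\tfrac1\alpha\|\hat\rho-\rho_h\|_U^2\Big)\tag{2.9}
$$

holds for every pair $(\hat u,\hat\rho)\in U_{\mathrm{ad}}\times U$ that solves (2.3) in place of $(\tilde u_h,\tilde\rho_h)$.

The argument for efficiency is the original one, written in vector form. Take $\alpha=1$ again. By (2.2b), we may insert $(\hat u,\hat\rho)=(\bar u,\bar\rho)$ into (2.9), so $\|(r_2,r_4)\|^2\le(1+\varepsilon)\operatorname{err}^2$. By (2.2a), the other two residuals are

$$
(r_1,r_3)=(e,\ \rho_h-\bar\rho)+\big(-\mathcal S(u_h-\bar u),\ \mathcal S^\star e\big),
$$

so $\|(r_1,r_3)\|\le(1+\sqrt L)\operatorname{err}$. Summing the squares proves the second bound.

**Theorem 2.3.** For every $(z_h,u_h,\rho_h)\in Z\times U\times U$ and every pair $(\tilde u_h,\tilde\rho_h)$ satisfying Assumption 2.2, we have

$$
\operatorname{est}^2\le\big(1+\varepsilon+(1+\sqrt L)^2\big)\operatorname{err}^2 .
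$$

In particular, (1.3) holds, since $(1+\sqrt L)^2\le2+2L$.

## 3 A scalar control problem

We now check how much the short proofs lose. Given $L\ge0$, we set $t:=\sqrt L$ and choose

$$
U=Z=\mathbb R,\qquad \mathcal Su=t\,u,\qquad\alpha=1,\qquad z_d=0,\qquad U_{\mathrm{ad}}=[0,1+t].\tag{3.1}
$$

This problem also belongs to the class of Schneider and Wachsmuth, with $\Omega_u$ a single point, $A=B=1$ and $C=t$. Its solution is $(\bar z,\bar u,\bar\rho)=(0,0,0)$. A pair $(\hat u,\hat\rho)$ solves (2.3) if and only if $\hat u$ is the projection of $\hat\rho$ onto $U_{\mathrm{ad}}$.

First, we take

$$
(z_h,u_h,\rho_h)=\big(1+L,\ t,\ -t(1+L)\big),\qquad(\tilde u_h,\tilde\rho_h)=(0,\rho_h).
$$

The auxiliary pair solves (2.3) and has distance $t$ from $(u_h,\rho_h)$. No solution $(\hat u,\hat\rho)$ is closer: if $\hat\rho\le0$, then $\hat u=0$, and if $\hat\rho>0$, then $|\hat\rho-\rho_h|\ge t$. Thus Assumption 2.2 holds with $\varepsilon=0$. We have $r=(1,t,0,0)$, and therefore

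$$
\operatorname{est}^2=1+L,\qquad\operatorname{err}^2=(1+L)^3+L .
$$

Second, we take $(z_h,u_h,\rho_h)=(1,0,0)$ and $(\tilde u_h,\tilde\rho_h)=(0,0)$. Then $r=(1,0,t,0)$, and Assumption 2.2 again holds with $\varepsilon=0$. Now $\operatorname{err}^2=1$ and $\operatorname{est}^2=1+L$. The two choices establish the following lemma.

**Lemma 3.1.** For every $L\ge0$, the constant in Theorem 2.1 cannot be replaced by a number smaller than $(1+L)^2$, and the constant in Theorem 2.3 cannot be replaced by a number smaller than $1+L$. This remains true if one admits only box constraints and pairs satisfying Assumption 2.2 with $\varepsilon=0$.

## 4 Conclusion and outlook

The reliability theorem of Schneider and Wachsmuth follows from the test (2.6) and the decomposition (2.7). By Lemma 3.1, the ratio of each of our constants to the best possible one tends to $1$ as $L\to\infty$, with $\varepsilon$ fixed. We have not determined the best constants for finite $L$.

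The finite element estimates in [Schneider and Wachsmuth, 2015, Theorems 3.3 and 4.2] combine (1.2) with estimators for the state and adjoint equations, which we have not revisited. Theorem 2.1 can replace (1.2) there without further changes.

The constraint enters the proof of Theorem 2.1 only through the inequality $\alpha\|v\|_U^2\le(\tilde\rho_h-\bar\rho,v)_U$. The same proof therefore applies when the variational inequalities are replaced by any other monotone relation between $u$ and $\rho-\alpha u$, such as the subdifferential of a convex sparsity term.

## References

L. M. Briceño-Arias and P. L. Combettes. A monotone+skew splitting model for composite monotone inclusions in duality. *SIAM Journal on Optimization*, 21(4):1230–1250, 2011.

T. Führer and M. Karkulik. Least-squares finite elements for distributed optimal control problems. arXiv:2210.16377, 2022.

F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner. Quasi-best approximation in optimization with PDE constraints. arXiv:1904.07049, 2019.

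F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner. A posteriori error analysis for optimization with PDE constraints. arXiv:2503.13170, 2025.

K. Kohls, A. Rösch, and K. G. Siebert. A posteriori error analysis of optimal control problems with control constraints. *SIAM Journal on Control and Optimization*, 52(3):1832–1861, 2014. doi: 10.1137/130909251.

R. Schneider and G. Wachsmuth. A-posteriori error estimation for control-constrained, linear-quadratic optimal control problems. Chemnitz Scientific Computing Preprint CSC/15-04, 2015. Journal version: *SIAM Journal on Numerical Analysis*, 54(2):1169–1192, 2016. doi: 10.1137/15M1020460. All numbering and comparisons above refer to the preprint.
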